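# Strong Convergence and Fluctuation Bounds for the Multi-Parameter Projection Method beyond Strongly Monotone Lipschitz Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-parameter projection method of Hieu, Muu and Quy solves a monotone Lipschitz variational inequality in a Hilbert space, selecting a solution by means of a strongly monotone Lipschitz operator $\mathcal F$. We allow $\mathcal F$ to be continuous and uniformly monotone, with an arbitrary modulus of continuity of at most linear growth. Strong convergence then holds for all vanishing, nonsummable regularization parameters. We also count the $\varepsilon$-fluctuations of the iterates. Let $\kappa(t)$ be the condition number of $\mathcal F$ at distance $t$, and put $\Lambda(\varepsilon)=\int_\varepsilon^1\kappa(t)\,dt/t$. For normalized problems and parameters $a(n+1)^{-p}$, $0<p<1$, there are at most $C\exp(C\Lambda(\varepsilon/32))$ fluctuations. Conversely, if the two moduli are separated by a fixed factor, every strongly convergent black-box method, even a randomized one, has at least $\frac16\exp(c\Lambda(64\varepsilon))-1$ fluctuations with high probability on some problem in $\ell^2$. For strongly monotone operators with Hölder exponent $\nu<1$ at small distances, the worst-case count is therefore $\exp(\Theta(\varepsilon^{\nu-1}))$.

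**Keywords:** variational inequality, uniform monotonicity, modulus of continuity, regularization, fluctuation bound, lower bound.

**AMS Subject Classification:** 47J25; 65K15; 47H05.

## 1 Introduction

Given a nonempty closed convex set $\Omega$ in a real Hilbert space $\mathcal H$ and a monotone $L$-Lipschitz operator $\mathcal A:\mathcal H\to\mathcal H$, consider the problem

$$\text{find }u^*\in\Omega\text{ with }\langle\mathcal Au^*,u-u^*\rangle\ge0\quad\text{for all }u\in\Omega.\tag{VIP}$$

Its solution set $VI(\mathcal A,\Omega)$ is assumed to be nonempty. A second operator $\mathcal F$ selects the solution $u^\dagger\in VI(\mathcal F,VI(\mathcal A,\Omega))$.

The extragradient method [16], the subgradient extragradient method [4] and the projection and contraction method [11] in general guarantee only weak convergence. Hieu, Muu and Quy [12] combined the last two with the regularization $\mathcal A+\alpha_n\mathcal F$. Their main theorem states that the iterates converge strongly to $u^\dagger$ if $\mathcal F$ is strongly monotone and Lipschitz continuous and the parameters $\alpha_n>0$ satisfy

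$$\text{(C1) }\alpha_n\to0,\qquad\text{(C2) }\sum_n\alpha_n=\infty,\qquad\text{(C3) }(\alpha_n-\alpha_{n-1})\alpha_n^{-2}\to0.$$

Maingé [18] had obtained strong convergence without (C3) for a related method. Recent work on bilevel variational inequalities gives rates for gaps and residuals [3, 5, 22].

For the error $\|u_n-u^\dagger\|$, however, there is no uniform rate. Take $\Omega=\mathcal H=\mathbb R$, $\mathcal Fu=u$, $\mathcal Au=\theta(u-\frac12)$ and $u_0=0$. Then $u^\dagger=\frac12$, yet any prescribed number of iterates stay near $0$ if $\theta>0$ is small.

A standard quantitative substitute is the number $J_\varepsilon$ of successive movements longer than $\varepsilon$, called $\varepsilon$-fluctuations; see [1]. A bound on $J_\varepsilon$ yields a rate of metastability, which locates a long interval on which the sequence is almost constant. Such rates were obtained by Kohlenbach [13] for the theorems of Browder and Wittmann, and by Körnlein [15] for hybrid steepest descent. Kohlenbach and Pinto [14] and Firmino and Leuştean [8] treated viscosity methods. The selecting operator in these papers is Lipschitz continuous.

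The closest geometric results concern Galerkin solutions on nested subspaces. Feischl [6] used triangular truncation to bound a sum of $N$ squared increments by $O(N^{1-\delta})$, which gives a polynomial fluctuation bound. Gantumur [9] gave another proof and examples of power growth. Feischl and Niederkofler [7] covered nonlinear strongly monotone Lipschitz operators.

This paper determines what happens when both assumptions on $\mathcal F$ are relaxed to

$$\langle\mathcal Fu-\mathcal Fv,u-v\rangle\ge\gamma(t)t^2,\qquad\|\mathcal Fu-\mathcal Fv\|\le\omega(t),\qquad t=\|u-v\|>0.\tag{1.1}$$

Here $\mathcal F$ is continuous and the moduli are as in Definition 1 below. This covers every uniformly monotone, uniformly continuous operator on $\mathcal H$. Put

$$\kappa(t)=\frac{\omega(t)}{t\gamma(t)},\qquad\Lambda(\varepsilon)=\int_\varepsilon^1\kappa(t)\frac{dt}t.$$

After normalizing the size of the problem, we prove the following.

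1. The unchanged method of [12] converges strongly under (C1) and (C2) alone.
2. For nonincreasing parameters satisfying (C1)–(C3), its fluctuations are bounded uniformly over problems with given $L,\gamma,\omega$. For $\alpha_n=a(n+1)^{-p}$, $0<p<1$, the bound is $C\exp(C\Lambda(\varepsilon/32))$.
3. In infinite dimension and for each individual $\mathcal F$, no convergent black-box method has a smaller worst-case count, apart from a shift of $\varepsilon$ and an explicit additive term.
4. If $\omega(t)\ge48t\sup\gamma$, the integral $\Lambda$ gives the order of the logarithm of the worst-case count, up to constant factors in its value and its argument. Among these classes, polynomial bounds hold exactly for the strongly monotone Lipschitz ones.

The first statement adapts the argument of [18]. The main contribution is the matching pair of bounds for unbounded $\kappa$, for which we know of no published counterpart.

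Section 2 collects the tools. Section 3 proves convergence and the upper bounds. Section 4 constructs the worst-case problems.

## 2 Preliminaries

**Definition 1.** A pair of functions $\gamma,\omega:(0,\infty)\to(0,\infty)$ is *admissible* if both are nondecreasing, $\omega(t)/t$ is nonincreasing, and $t\gamma(t)\le\omega(t)$. We write $\mathbb M(\gamma,\omega)$ for the class of continuous operators $\mathcal F:\mathcal H\to\mathcal H$ satisfying (1.1).

We do not require $\omega(0+)=0$. Set

$$\varphi(t)=\gamma(t)t^2,\quad\varphi(0)=0,\quad\Gamma=\sup\gamma,\quad\kappa_1=\kappa(1),\quad\rho=2\kappa_1.$$

Then $\varphi$ is increasing, $\kappa\ge1$ is nonincreasing, and

$$\omega(2t)\le2\omega(t),\qquad\Gamma t\le\omega(t)\le\omega(1)(1+t).$$

Suppose that $\mathcal F$ is uniformly continuous, with modulus $\omega_0$, and uniformly monotone, so that $\psi(t)=\inf_{\|u-v\|=t}\langle\mathcal Fu-\mathcal Fv,u-v\rangle/t>0$. Subdividing segments shows that $\omega_0$ is subadditive and $\psi$ is superadditive. Hence $\mathcal F\in\mathbb M(\gamma,\omega)$ for the admissible pair $\gamma(t)=\inf_{s\ge t}\psi(s)/s$, $\omega(t)=\sup_{s\ge1}\omega_0(st)/s$.

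We use the following standard facts [2].

**Lemma 1.** *Let $K\subset\mathcal H$ be nonempty, closed and convex, with projection $P_K$ and normal cone $\mathcal N_K$.*

(i) *$w=P_Ku$ if and only if $u-w\in\mathcal N_K(w)$. The operator $\mathrm{Id}-P_K$ is firmly nonexpansive.*

(ii) *If $w=P_K(u-g)$ and $z\in K$, then $\|w-z\|^2\le\|u-z\|^2-\|w-u\|^2-2\langle g,w-z\rangle$.*

(iii) *If $G:\mathcal H\to\mathcal H$ is continuous and monotone, then $G+\mathcal N_K$ is maximal monotone. Its zero set $VI(G,K)$ is closed and convex, and its graph is sequentially weak–strong closed. If $G$ satisfies the first inequality of (1.1) with a positive nondecreasing $\gamma$, there is exactly one zero.*

Let $\mathcal F\in\mathbb M(\gamma,\omega)$ and $\mathcal B=\mathcal A+\mathcal N_\Omega$. By Lemma 1(iii), the point $u^\dagger$, the zero $z^\circ$ of $\mathcal F$, and the zero $u_\alpha$ of $\mathcal B+\alpha\mathcal F$ for $\alpha>0$ exist and are unique.

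A problem with starting point $u_0$ is *normalized* if

$$\mathcal F0=0,\qquad\|u_0\|<1,\qquad\|u^\dagger\|<1.$$

Every problem can be normalized by substituting $u=z^\circ+R\hat u$ and dividing both operators by $R$, for large $R$. This commutes with the algorithm below, preserves $L$, and replaces $\kappa(t)$ by $\kappa(Rt)$.

**Definition 2.** For a finite or infinite sequence $x$, let $J_\varepsilon(x)$ be the supremum of all $N\ge0$ for which there are indices $a_1<b_1\le a_2<b_2\le\dots\le a_N<b_N$ with $\|x_{b_j}-x_{a_j}\|>\varepsilon$ for every $j$.

If $\mathcal F0=0$, a *chain* for $\mathcal F$ is a finite sequence $x_0,\dots,x_m$ with $\|x_m\|<1$ and

$$\langle\mathcal Fx_i,x_j-x_i\rangle\ge0\qquad(i\le j).\tag{2.1}$$

We denote by $N_{\mathcal F}(\varepsilon)$ the supremum of $J_\varepsilon$ over all chains.

**Lemma 2.** (i) *Every chain satisfies $\|x_i\|\le\rho$, $\|x_i-x_j\|\le\rho$, and*

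$$\langle\mathcal Fx_j,x_j-x_i\rangle\ge\varphi(\|x_j-x_i\|)\qquad(i\le j).\tag{2.2}$$

(ii) *For a normalized problem and $\alpha_0\ge\dots\ge\alpha_n>0$, the sequence $u_{\alpha_0},\dots,u_{\alpha_n},u^\dagger$ is a chain.*

*Proof.* (i) Inequality (2.2) follows from (1.1) and (2.1). For $D=\|x_m-x_i\|$ it gives $\varphi(D)\le\omega(1)D$. Thus either $D\le1$ or $\gamma(1)D\le\omega(1)$. In both cases $D\le\kappa_1$, and the two norm bounds follow.

(ii) Let $\alpha>\alpha'\ge0$, $x=u_\alpha$ and $x'=u_{\alpha'}$, with $x'=u^\dagger$ when $\alpha'=0$. Monotonicity of $\mathcal B$ gives

$$(\alpha-\alpha')\langle\mathcal Fx,x'-x\rangle\ge\alpha'\langle\mathcal Fx'-\mathcal Fx,x'-x\rangle\ge0.$$

Equal parameters give equal points. □

The next lemma tests a triangular system of inequalities against Hilbert's matrix. This device is classical in the study of triangular truncation [17].

**Lemma 3.** *Let $y_i,z_i\in\mathcal H$ and $s_i\in\mathbb R$, $1\le i\le N$, satisfy $\|y_i\|\le Y$, $\|z_i\|\le Z$ and $|s_i|\le S$. If*

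$$\langle y_i,z_j\rangle-\langle y_j,z_i\rangle+s_j-s_i\ge\eta>0\qquad(i<j),\tag{2.3}$$

*then $\log N\le1+\pi(YZ+S)/\eta$.*

*Proof.* Hilbert's inequality [19] states that $|\sum_{i\ne j}a_ib_j/(j-i)|\le\pi\|a\|_2\|b\|_2$. Expansion in an orthonormal basis and the Cauchy–Schwarz inequality extend it to inner products. Dividing (2.3) by $j-i$ and summing, we obtain

$$\eta N(\log N-1)\le\eta\sum_{h=1}^N\frac{N-h}h\le\sum_{i\ne j}\frac{\langle y_i,z_j\rangle+s_j}{j-i}\le\pi N(YZ+S).\qquad\square$$

## 3 The multi-parameter projection method

Fix an admissible pair and $\mathcal F\in\mathbb M(\gamma,\omega)$. The following is Algorithm 1 of [12], after cancellation of the two terms containing $\mathcal Fv_n$.

**Algorithm 1.** Choose $u_0\in\mathcal H$, $\beta,\sigma>0$, $r\in(0,2)$, $l,\mu\in(0,1)$ and positive numbers $\alpha_n$. For $n=0,1,\dots$:

1. Let $\lambda_n$ be the largest element of $\{\sigma,\sigma l,\sigma l^2,\dots\}$ for which
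$$v_n=P_\Omega\big(u_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n)\big)$$
satisfies $\lambda_n\|\mathcal Au_n-\mathcal Av_n\|\le\mu\|u_n-v_n\|$.
2. Put $d_n=u_n-v_n-\lambda_n(\mathcal Au_n-\mathcal Av_n)$ and
$$\beta_n=\min\{\beta,\langle u_n-v_n,d_n\rangle/\|d_n\|^2\},\qquad\tau_n=r\beta_n\lambda_n,$$
with $\beta_n=\beta$ if $d_n=0$.
3. With $T_n=\{w:\langle u_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n)-v_n,w-v_n\rangle\le0\}$, set
$$u_{n+1}=P_{T_n}\big(u_n-\tau_n(\mathcal Av_n+\alpha_n\mathcal Fu_n)\big).$$

Lemma 1(i) gives $\Omega\subset T_n$. In the lemmas about the iterates, the problem is normalized and (C1) holds. Positive constants $c,C$ depend only on $L$, $\gamma(1)$, $\omega(1)$, the numbers $\beta,\sigma,r,l,\mu$, and the sequence $\{\alpha_n\}$.

We start with [12, Lemma 4], whose proof uses no property of $\mathcal F$.

**Lemma 4.** *The line search terminates, $\|d_n\|\ge(1-\mu)\|u_n-v_n\|$, and*

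$$\min\{\sigma,\mu l/L\}\le\lambda_n\le\sigma,\qquad\min\{\beta,(1-\mu)/(1+\mu)^2\}\le\beta_n\le\beta.$$

*In particular, $\underline\tau\le\tau_n\le r\beta\sigma$ for a constant $\underline\tau>0$.*

*Proof.* Every trial step not exceeding $\mu/L$ is accepted. The acceptance test gives $\langle u_n-v_n,d_n\rangle\ge(1-\mu)\|u_n-v_n\|^2$ and $\|d_n\|\le(1+\mu)\|u_n-v_n\|$. □

The next estimate extends the computation in [12, Lemma 6] to an arbitrary comparison point.

**Lemma 5.** *Let $z\in\Omega$, $g\in\mathcal Bz+\alpha_n\mathcal Fz$ and $D=\|u_n-z\|$. Then*

$$\begin{aligned}\|u_{n+1}-z\|^2\le{}&D^2-2\tau_n\alpha_n\varphi(D)-2\tau_n\langle g,u_n-z\rangle-c\|u_n-v_n\|^2\\&+C\big(\|g\|^2+\alpha_n^2(1+D^2)\big).\end{aligned}\tag{3.1}$$

*Proof.* Write $h=\mathcal Av_n+\alpha_n\mathcal Fu_n$ and $q=g+\alpha_n(\mathcal Fu_n-\mathcal Fz)$. Since $u_{n+1}\in T_n$,

$$\lambda_n\langle h,u_{n+1}-v_n\rangle\ge\langle d_n,u_{n+1}-v_n\rangle.$$

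Since $\mathcal Av_n\in\mathcal Bv_n$ and $g-\alpha_n\mathcal Fz\in\mathcal Bz$, we also have $\langle h,v_n-z\rangle\ge\langle q,v_n-z\rangle$. Lemma 1(ii) therefore gives

$$\|u_{n+1}-z\|^2\le D^2-Q-2\tau_n\langle q,v_n-z\rangle,$$

where $Q=\|u_{n+1}-u_n\|^2+2r\beta_n\langle d_n,u_{n+1}-v_n\rangle$. Completing the square and using Lemma 4,

$$Q\ge2r\beta_n\langle d_n,u_n-v_n\rangle-r^2\beta_n^2\|d_n\|^2\ge r(2-r)\beta_n^2\|d_n\|^2\ge2c\|u_n-v_n\|^2.$$

By Young's inequality,

$$-2\tau_n\langle q,v_n-z\rangle\le-2\tau_n\langle q,u_n-z\rangle+c\|u_n-v_n\|^2+\tau_n^2\|q\|^2/c.$$

Finally, $\langle q,u_n-z\rangle\ge\langle g,u_n-z\rangle+\alpha_n\varphi(D)$ and $\|q\|\le\|g\|+\alpha_n\omega(1)(1+D)$. □

**Lemma 6.** *The numbers $D_n=\|u_n-u^\dagger\|$ satisfy $D_n\le C$ and*

$$D_{n+1}^2\le D_n^2-2\tau_n\alpha_n\big[\varphi(D_n)+\langle\mathcal Fu^\dagger,u_n-u^\dagger\rangle\big]-c\|u_n-v_n\|^2+C\alpha_n^2.\tag{3.2}$$

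*Proof.* Take $z=u^\dagger$ and $g=\alpha_n\mathcal Fu^\dagger$ in (3.1), noting that $\|\mathcal Fu^\dagger\|\le\omega(1)$. We obtain (3.2) with last term $C\alpha_n^2(1+D_n^2)$. In particular, $D_{n+1}\le C(1+D_n)$ for all $n$.

If $D_n\ge\rho$, the bracket is at least $\gamma(1)D_n^2/2$. By (C1), from a fixed index on, $D_n\ge\rho$ thus implies $D_{n+1}\le D_n$. As $D_0<2$, both assertions follow. □

For nonincreasing parameters and $n\ge1$, define

$$\zeta_n=\min_{0\le m<n}\left\{\alpha_m+\frac{\alpha_m-\alpha_n}{\alpha_n}+\frac1{(n-m)\alpha_n}\right\}.$$

**Lemma 7.** *Let $\{\alpha_n\}$ be nonincreasing.*

(i) *There is a constant $c_*>0$ such that, for $0<\eta\le1$, the inequality $\zeta_n\le c_*\varphi(\eta)$ implies $\|u_n-u_{\alpha_n}\|\le2\eta$.*

(ii) *Under (C3), $\zeta_n\to0$. If $\alpha_n=a(n+1)^{-p}$ with $a>0$ and $0<p<1$, then $\zeta_n\le Cn^{-p_*}$, where $p_*=\min\{p,(1-p)/2\}$.*

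*Proof.* (i) Let $m$ attain the minimum and put $e_j=\|u_j-u_{\alpha_n}\|$. By Lemmas 2 and 6, $e_j\le C_1$. For $m\le j<n$, apply (3.1) at step $j$ with $z=u_{\alpha_n}$ and $g=(\alpha_j-\alpha_n)\mathcal Fu_{\alpha_n}$. Since $\|g\|\le C\alpha_j\min\{1,\zeta_n\}$ and $\alpha_j\le\zeta_n$,

$$e_{j+1}^2\le e_j^2-2\underline\tau\alpha_j\varphi(e_j)+C_2\alpha_j\zeta_n.$$

Choose $c_*$ with $C_2c_*\le\underline\tau$, $C_1^2c_*<\underline\tau$ and $C_2c_*^2\gamma(1)^2\le3$. Then $e_j\ge\eta$ implies

$$e_{j+1}^2\le e_j^2-\underline\tau\alpha_n\varphi(\eta).$$

This cannot happen for all $m\le j<n$, because the total decrease would be at least $\underline\tau\varphi(\eta)/\zeta_n>C_1^2$. Let $j$ be the last index in this range with $e_j<\eta$. Then

$$e_n^2\le e_{j+1}^2\le\eta^2+C_2\zeta_n^2\le4\eta^2.$$

(ii) Condition (C3) gives $1/\alpha_n-1/\alpha_{n-1}\to0$, and hence $n\alpha_n\to\infty$. Fix $K>0$ and take $m=n-\lceil K/\alpha_n\rceil$. Then $m\to\infty$ and

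$$1-\alpha_n/\alpha_m=\alpha_n(1/\alpha_n-1/\alpha_m)\to0.$$

Thus $\limsup\zeta_n\le1/K$ for every $K$. For powers, take $n-m=\lceil n^{(1+p)/2}/2\rceil$. □

We now come to the central estimate. When $\mathcal F$ is a gradient, its potential increases along a chain and limits the number of fluctuations. In general there is no potential, and we use Lemma 3 at each dyadic scale instead.

**Lemma 8.** *If $\mathcal F\in\mathbb M(\gamma,\omega)$, $\mathcal F0=0$ and $0<\varepsilon<1$, then*

$$N_{\mathcal F}(\varepsilon)\le\rho^{900\kappa_1}\exp\big(900\,\Lambda(\varepsilon/16)\big).$$

*Proof.* Fix a chain $x$. Call a set $P$ of indices a *$t$-cell* if

$$\|x_j-x_i\|\le t\quad\text{and}\quad\langle\mathcal Fx_i,x_j-x_i\rangle\le2t\omega(t)\qquad(i<j\text{ in }P).$$

By Lemma 2(i), the set of all indices is a $\rho$-cell.

*Step 1: a $t$-cell can be partitioned into at most $\exp(305\kappa(t/4))$ sets that are $(t/2)$-cells.*

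Let $o$ be the least index of the $t$-cell $P$. For $i\in P$ put

$$y_i=\mathcal Fx_i-\mathcal Fx_o,\qquad z_i=x_i-x_o,\qquad s_i=2\langle\mathcal Fx_o,z_i\rangle+\langle y_i,z_i\rangle.$$

Then $\|y_i\|\le\omega(t)$, $\|z_i\|\le t$ and $|s_i|\le5t\omega(t)$. Adding (2.1) and (2.2) gives, for $i<j$,

$$\langle y_i,z_j\rangle-\langle y_j,z_i\rangle+s_j-s_i=\langle\mathcal Fx_i+\mathcal Fx_j,x_j-x_i\rangle\ge\varphi(\|x_j-x_i\|).$$

Take a maximal subset of $P$ whose points have mutual distances greater than $t/4$. By Lemma 3, the logarithm of its cardinality is at most

$$1+\frac{6\pi t\omega(t)}{\varphi(t/4)}\le1+96\pi\kappa(t/4)\le303\kappa(t/4).$$

By maximality, $P$ splits into at most $\exp(303\kappa(t/4))$ groups of diameter at most $t/2$.

In one such group, with least index $o'$, the numbers $h_i=\langle\mathcal Fx_{o'},x_i-x_{o'}\rangle$ lie in $[0,2t\omega(t)]$. This interval has length at most $8(t/2)\omega(t/2)$. Split the group into at most eight parts, on each of which $h_i$ varies by at most $(t/2)\omega(t/2)$. For $i<j$ in one part,

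$$\langle\mathcal Fx_i,x_j-x_i\rangle=h_j-h_i+\langle\mathcal Fx_i-\mathcal Fx_{o'},x_j-x_i\rangle\le2(t/2)\omega(t/2).$$

Each part is therefore a $(t/2)$-cell. Since $1+96\pi+\log8<305$, the claim follows.

*Step 2: iteration.* Put $t_j=\rho2^{-j}$, choose $k$ with $\delta:=t_k\in(\varepsilon/4,\varepsilon/2]$, and let

$$\Sigma=\sum_{j=0}^{k+1}\kappa(t_j)\ge k+2.$$

By Step 1, the indices are partitioned into at most $e^{305\Sigma}$ sets that are $\delta$-cells.

*Step 3: repeated passages between two cells.* Consider $N\ge1$ fluctuations $(a_j,b_j)$ as in Definition 2. Among them are at least $Ne^{-610\Sigma}$ for which all $a_j$ lie in one $\delta$-cell and all $b_j$ lie in one $\delta$-cell. Keep these and renumber them.

For $i<j$ we have $b_i\le a_j$ and $\|x_{b_j}-x_{a_i}\|>\varepsilon-\delta\ge\delta$. Thus (2.1) and (2.2) give

$$\langle\mathcal Fx_{b_i},x_{a_j}-x_{b_i}\rangle+\langle\mathcal Fx_{b_j},x_{b_j}-x_{a_i}\rangle\ge\varphi(\delta).$$

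This is (2.3) for

$$y_i=\mathcal Fx_{b_i}-\mathcal Fx_{b_1},\quad z_i=x_{a_i}-x_{a_1},\quad s_i=\langle\mathcal Fx_{b_1},z_i\rangle+\langle\mathcal Fx_{b_i},x_{b_i}-x_{a_1}\rangle.$$

Here $\|y_i\|\le\omega(\delta)$, $\|z_i\|\le\delta$ and $|s_i|\le2\rho\omega(\rho)\le2\cdot4^k\delta\omega(\delta)$.

A fraction at least $4^{-k-1}$ of the $s_i$ lie in one interval of length $\delta\omega(\delta)$. Keep those indices, subtract a common constant from the $s_i$, and apply Lemma 3 with $S=\delta\omega(\delta)$. We obtain

$$\log N\le610\Sigma+(k+1)\log4+1+2\pi\kappa(\delta)\le618\Sigma.$$

Since $\kappa$ is nonincreasing,

$$\Sigma\log2\le\int_{\varepsilon/16}^{\rho}\kappa(t)\frac{dt}t\le\Lambda(\varepsilon/16)+\kappa_1\log\rho.$$

As $618/\log2<900$, the lemma follows. □

We can now prove the main theorem.

**Theorem 1.** *Let $\mathcal A$ be monotone and $L$-Lipschitz with $VI(\mathcal A,\Omega)\ne\emptyset$, and let $\mathcal F\in\mathbb M(\gamma,\omega)$ for an admissible pair. Let $u=\{u_n\}$ be generated by Algorithm 1 under (C1) and (C2).*

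(i) *The sequence $u$ converges strongly to $u^\dagger$.*

(ii) *Suppose also that the problem is normalized and that $\{\alpha_n\}$ is nonincreasing and satisfies (C3). Let $n(\eta)\ge1$ be the first index from which $\zeta_n\le c_*\varphi(\eta)$ always holds. Then, for $\varepsilon,\eta\in(0,1)$,*

$$J_{\varepsilon+4\eta}(u)\le N_{\mathcal F}(\varepsilon)+n(\eta),\tag{3.3}$$

*and consequently*

$$J_\varepsilon(u)\le\rho^{900\kappa_1}\exp\big(900\,\Lambda(\varepsilon/32)\big)+n(\varepsilon/8).\tag{3.4}$$

(iii) *For a normalized problem and $\alpha_n=a(n+1)^{-p}$ with $a>0$ and $0<p<1$, we have $n(\eta)\le C\varphi(\eta)^{-1/p_*}$ and*

$$J_\varepsilon(u)\le C\exp\big(C_p\Lambda(\varepsilon/32)\big),\qquad C_p=\max\{900,4/p_*\},\quad0<\varepsilon<1.$$

*Proof.* (i) We may normalize the problem. Fix $\eta>0$. We claim that, for all large $n$,

$$D_n\ge\eta\quad\Longrightarrow\quad D_{n+1}^2\le D_n^2-\tau_n\alpha_n\varphi(\eta).\tag{3.5}$$

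Otherwise (3.2) gives, along a subsequence,

$$c\|u_n-v_n\|^2+\tau_n\alpha_n\big[\varphi(\eta)+2\langle\mathcal Fu^\dagger,u_n-u^\dagger\rangle\big]\le C\alpha_n^2.$$

Along this subsequence $u_n-v_n\to0$. Passing to a further one, we have $u_n\rightharpoonup\bar u$ and $v_n\rightharpoonup\bar u$, where $2\langle\mathcal Fu^\dagger,\bar u-u^\dagger\rangle\le-\varphi(\eta)$.

The definition of $v_n$ gives $d_n/\lambda_n-\alpha_n\mathcal Fu_n\in\mathcal Bv_n$, and these vectors tend strongly to zero along the subsequence. Hence $\bar u\in VI(\mathcal A,\Omega)$ by Lemma 1(iii). This contradicts the definition of $u^\dagger$ and proves (3.5).

By (3.5) and (C2), $D_n<\eta$ infinitely often. For large $n$, let $j=j(n)$ be the last index below $n$ with $D_j<\eta$. Then $j(n)\to\infty$, and (3.2) and (3.5) give

$$D_n^2\le D_{j+1}^2\le\eta^2+C\alpha_j.$$

Thus $\limsup D_n\le\eta$ for every $\eta>0$.

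(ii) At most $n(\eta)$ fluctuations start before the index $n(\eta)$. By Lemma 7, each remaining $(\varepsilon+4\eta)$-fluctuation of $u$ is an $\varepsilon$-fluctuation of $\{u_{\alpha_n}\}$. Lemma 2(ii) gives (3.3). Applying (3.3) to the pair $(\varepsilon/2,\varepsilon/8)$ and using Lemma 8 gives (3.4).

(iii) The bound on $n(\eta)$ follows from Lemma 7(ii). For $\eta\le1$, we have $\kappa(\eta)\le2\Lambda(\eta/2)$ and $\log(1/\eta)\le\Lambda(\eta/2)$. Therefore

$$\frac1{\varphi(\eta)}=\frac{\kappa(\eta)}{\eta\omega(\eta)}\le\frac{\kappa(\eta)}{\eta^2\omega(1)}\le\frac{\exp(4\Lambda(\eta/2))}{\omega(1)}.$$

Substitution in (3.4) completes the proof. □

For constant $\gamma$ and linear $\omega$, part (i) contains [12, Theorem 1]. Part (ii) also gives a rate of metastability.

**Corollary 1.** *Under the hypotheses of Theorem 1(ii), let $B$ be the integer part of the right side of (3.4). Given $g:\mathbb N\to\mathbb N$, put $m_0=0$ and $m_{j+1}=m_j+g(m_j)$. Then, for some $j\le B$, the iterates with indices in $[m_j,m_{j+1}]$ are within $\varepsilon$ of one another.*

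*Proof.* Otherwise there would be $B+1$ fluctuations. □

*Remark 1.* If $\mathcal F=\nabla w$, the familiar monotone-potential argument improves Lemma 8. Along a chain $w$ is nondecreasing, and each $\varepsilon$-fluctuation increases it by at least

$$\int_{1/2}^1\theta\gamma(\varepsilon/2)\varepsilon^2\,d\theta\ge\varphi(\varepsilon/2).$$

Its total increase is at most $w(x_m)-w(0)\le\omega(1)$. Hence $N_{\mathcal F}(\varepsilon)\le\omega(1)/\varphi(\varepsilon/2)$. The much faster growth found below comes from the nonsymmetric part of $\mathcal F$.

## 4 Worst-case illustrations

In this section $\Omega=\mathcal H$. Let $\mathbb G$ be the class of $1$-Lipschitz gradients of convex functions that attain their minimum.

A *method* knows $\mathcal H$ and $\mathcal F$ completely. It generates points $w_1,w_2,\dots$, receives $\mathcal Aw_t$ after generating $w_t$, and marks some of the points as its iterates. Each point and its mark are determined by the earlier answers and a random seed, and are measurable in the seed for each $\mathcal A$.

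The method is *convergent* if, for every $\mathcal A\in\mathbb G$, it almost surely marks an infinite sequence that converges strongly to $u^\dagger$. By Theorem 1(i), Algorithm 1 under (C1) and (C2) is a deterministic convergent method.

We first show that the term $N_{\mathcal F}$ in (3.3) is unavoidable for every $\mathcal F$. The proof uses a resisting oracle [20] and local smoothing by a Moreau envelope, in the spirit of [10].

**Theorem 2.** *Let $\dim\mathcal H=\infty$, $\mathcal F\in\mathbb M(\gamma,\omega)$, $\mathcal F0=0$ and $\varepsilon,\theta\in(0,1)$. For every convergent method there is $\mathcal A\in\mathbb G$ with $\|u^\dagger\|<1$ on which the iterates satisfy $J_\varepsilon\ge N_{\mathcal F}(\varepsilon)$ with probability at least $1-\theta$.*

*Proof.* Take a chain $x_0,\dots,x_m$ with $N_{\mathcal F}(\varepsilon)$ fluctuations. Choose $\eta>0$ so that they are all longer than $\varepsilon+2\eta$ and $\|x_m\|+\eta<1$. Put $K_i=\operatorname{conv}\{x_i,\dots,x_m\}$, and let $e$ be a unit vector orthogonal to all $x_i$. Choose $h\in(0,1]$ with $h\omega(\rho+1)<\varphi(\eta)$.

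Let $E\subset[0,h]$ be a nonempty closed interval, and let $x=y+se$, with $y\in K_i$ and $s\in E$, solve $VI(\mathcal F,K_i+Ee)$. We have $\langle\mathcal Fx,x_i+se-x\rangle\ge0$ and, by (2.1), $\langle\mathcal Fx_i,y-x_i\rangle\ge0$. Adding these gives

$$\varphi(\|x-x_i\|)\le s\langle\mathcal Fx-\mathcal Fx_i,e\rangle<\varphi(\eta),\quad\text{so}\quad\|x-x_i\|<\eta.\tag{4.1}$$

*Construction.* Put $\delta=\theta/(3m+2)$. We define nonrandom indices $i_t$, intervals $E_t$ and convex functions $f_t$, and write

$$S_t=K_{i_t}+E_te,\qquad\mathcal A_t=\mathrm{Id}-\operatorname{prox}_{f_t}.$$

Start with $i_0=0$, $E_0=[0,h]$ and $f_0=\operatorname{dist}^2(\cdot,S_0)$. At step $t\ge1$, let $w_t$ be the $t$-th point, with its mark, generated by the method on $\mathcal A_{t-1}$. All runs use the same seed.

(a) Choose a nondegenerate closed interval $E_t\subset E_{t-1}$ such that $\langle w_t,e\rangle\notin E_t$ with probability at least $1-\delta2^{-t}$. One of sufficiently many disjoint subintervals has this property.

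(b) Let $i=i_{t-1}$. Consider the event that some $w_j$ with $j\le t$ and $i_{j-1}=i$ is marked and satisfies $\|w_j-x_i\|<\eta$. If $i<m$ and this event has probability at least $1-3\delta$, set $i_t=i+1$. Otherwise set $i_t=i$.

(c) Choose $a_t\in(0,1]$ so small that, with probability at least $1-\delta2^{-t}$,

$$a_t\operatorname{dist}^2(p_j,S_t)\le f_j(p_j)\quad\text{for all }1\le j<t\text{ with }f_j(p_j)>0.$$

Set $f_t=\max\{f_{t-1},a_t\operatorname{dist}^2(\cdot,S_t)\}$ and $p_t=\operatorname{prox}_{f_t}w_t$.

Let $f_\infty=\sup_tf_t$, $\mathcal A_\infty=\mathrm{Id}-\operatorname{prox}_{f_\infty}$ and $S_\infty=\bigcap_tS_t$. The last set is nonempty by compactness. For every $t\le\infty$, the function $f_t$ is convex and continuous, satisfies $0\le f_t\le\operatorname{dist}^2(\cdot,S_t)$, and vanishes exactly on $S_t$. The operator $\mathcal A_t$ is the gradient of its Moreau envelope, so it belongs to $\mathbb G$ and has zero set $S_t$ [2]. We take $\mathcal A=\mathcal A_\infty$.

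*Consistency.* Let $\mathcal E$ be the intersection of all events in (a) and (c). Its probability is at least $1-2\delta$.

On $\mathcal E$ we have $w_t\notin S_t$. Since $\partial f_t=\{0\}$ on $S_t$, it follows that $p_t\notin S_t$, that is, $f_t(p_t)>0$. By (c), $f_s(p_t)=f_t(p_t)$ for $t\le s\le\infty$. Together with $f_s\ge f_t$, this gives $\operatorname{prox}_{f_s}w_t=p_t$.

By induction on $t$, on $\mathcal E$ every run on $\mathcal A_s$ with $t-1\le s\le\infty$ begins with $w_1,\dots,w_t$, with the same marks. In particular, $\{w_t\}$ is the run on $\mathcal A$.

*Conclusion.* The indices $i_t$ are eventually equal to some $i$, and then $\|u^\dagger-x_i\|<\eta$ by (4.1). Almost surely on $\mathcal E$, all late marked points are therefore within distance less than $\eta$ of $x_i$. If $i<m$, the probability in (b) would eventually exceed $1-3\delta$ and the index would increase. Hence $i=m$ and $\|u^\dagger\|<1$.

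With probability at least $1-(3m+2)\delta$, the iterates visit the $\eta$-neighbourhoods of $x_0,\dots,x_m$ in this order. They then have at least $N_{\mathcal F}(\varepsilon)$ fluctuations. □

It remains to find operators with long chains. The curve used below is a screw line of the type studied in [21], with one frequency band for each spatial scale.

**Theorem 3.** *Let $(\gamma,\omega)$ be admissible with $\omega(t)\ge48\Gamma t$ for all $t>0$. For every $\varepsilon\in(0,1/64)$ there is $\mathcal F\in\mathbb M(\gamma,\omega)$ on $\ell^2$ with $\mathcal F0=0$ and*

$$N_{\mathcal F}(\varepsilon)+1\ge\tfrac16\exp\big(10^{-4}\Lambda(64\varepsilon)\big).$$

Any admissible pair satisfies the extra hypothesis after $\omega$ is multiplied by $48$, which multiplies $\Lambda$ by the same factor.

*Proof.* *Step 1: a bounded monotone extension of a rotation.* Regard $X=L^2((0,1);\mathbb C)$ as a real Hilbert space. For $x\in X$ put $R=\|x\|$, $s=\min\{1,\max\{R-1,0\}\}$, and

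$$\mathcal Tx=\mathrm i(1-s^2)x+3s\,x/R,\qquad\mathcal T0=0.$$

The map $\mathcal T$ is continuous, equals $\mathrm ix$ on the unit ball, and satisfies $\|\mathcal Tx\|\le4$. Off the spheres $R=1$ and $R=2$, it is differentiable with $\|\mathcal T'(x)\|\le8$.

For $1<R<2$, split $v$ into components $v_1$ parallel and $v_2$ orthogonal to $x$. Then

$$\langle\mathcal T'(x)v,v\rangle\ge3\|v_1\|^2+\frac{3s}R\|v_2\|^2-2sR\|v_1\|\|v_2\|\ge0,$$

because $sR^3\le9$. The same quadratic form vanishes for $R<1$ and is nonnegative for $R>2$. A segment meets the two spheres in finitely many points. Integration along segments therefore shows that $\mathcal T$ is monotone and

$$\|\mathcal Tx-\mathcal Ty\|\le8\min\{\|x-y\|,1\}.\tag{4.2}$$

*Step 2: the operator.* Put $\bar\omega=\omega/48$, $\delta_m=2^{-m-3}$ and $\gamma_m=\gamma(16\delta_m)$. Choose $M\ge1$ with $2\varepsilon\le\delta_M<4\varepsilon$, and set

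$$b_m=\bar\omega(\delta_m)-\bar\omega(\delta_{m+1})\quad(1\le m<M),\qquad b_M=\bar\omega(\delta_M).$$

The space $\mathcal H=\mathbb R\oplus X^M$ is isometric to $\ell^2$. Write $x=(x^0,\dots,x^M)$ and let $K=\{x:\|x^m\|\le\delta_m\text{ for all }m\}$. This set lies in the open unit ball. Define

$$(\mathcal Dx)^m=\gamma_mx^m,\qquad(\mathcal Sx)^0=0,\qquad(\mathcal Sx)^m=b_m\mathcal T(x^m/\delta_m)\quad(m\ge1),$$

$$\mathcal F=16\mathcal D+16\Gamma(\mathrm{Id}-P_K)+\mathcal S.$$

All three summands are continuous and monotone, and they vanish at $0$.

To verify (1.1), let $t=\|x-y\|>0$ and $v=(x-P_Kx)-(y-P_Ky)$. If $\|v\|\ge t/4$, firm nonexpansiveness shows that the second summand contributes at least $\Gamma t^2$ to $\langle\mathcal Fx-\mathcal Fy,x-y\rangle$.

Otherwise, let $Q$ project onto the blocks with $\delta_m\le t/16$. Then

$$\|Q(x-y)\|\le\|v\|+2\sum_{\delta_m\le t/16}\delta_m\le t/2.$$

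On the remaining blocks $\gamma_m\ge\gamma(t)$, so the first summand contributes at least $12\gamma(t)t^2$. This proves the first inequality of (1.1).

For the second inequality, use (4.2). The blocks with $\delta_m\ge t$ contribute at most $8\bar\omega(t)$ to $\|\mathcal Sx-\mathcal Sy\|$, since $b_m/\delta_m\le\bar\omega(t)/t$ there. The other blocks contribute at most $8\sum_{\delta_m<t}b_m\le8\bar\omega(t)$. Hence

$$\|\mathcal Fx-\mathcal Fy\|\le32\Gamma t+16\bar\omega(t)\le\omega(t).$$

*Step 3: the chain.* Put

$$\ell_m=\frac{b_m}{48\gamma_m\delta_m},\qquad\xi_0=\frac13,\qquad\xi_m=\xi_{m-1}e^{\ell_m}\quad(1\le m\le M).$$

On $K$, the operator $\mathcal F$ multiplies block $0$ by $16\gamma_0$ and block $m\ge1$ by $\gamma_m(16+48\mathrm i\ell_m)$. For $0\le t\le1$, define $x(t)\in K$ by

$$x^0(t)=\frac{\delta_0(1+t)}2,\qquad x^m(t)(\theta)=\delta_m\exp\big(\mathrm it\xi_{m-1}e^{\ell_m\theta}\big),\quad0<\theta<1.$$

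The sine integral $\operatorname{Si}(y)=\int_0^y\frac{\sin z}z\,dz$ satisfies

$$\tfrac12\min\{y,2\}\le\operatorname{Si}(y)\le y\qquad(y\ge0).$$

For the lower bound, note that $\operatorname{Si}$ is concave on $[0,2]$ and that its minimum on $[2,\infty)$ is $\operatorname{Si}(2\pi)>1$.

Fix $0\le t<t+h\le1$, and write $g_m=\gamma_m\delta_m^2$ and $s_m=\operatorname{Si}(h\xi_m)$. Block $0$ contributes at least $4g_0h$ to $\langle\mathcal Fx(t),x(t+h)-x(t)\rangle$. With $\xi=\xi_{m-1}e^{\ell_m\theta}$, block $m\ge1$ contributes

$$g_m\int_0^1\big[48\ell_m\sin(h\xi)-16(1-\cos(h\xi))\big]\,d\theta\ge48g_m(s_m-s_{m-1})-32g_ms_m,$$

where we used $1-\cos(h\xi)\le\min\{h\xi_m,2\}$. Since $g_{m+1}\le g_m/4$ and $s_0\le h/3$, summation by parts gives

$$\langle\mathcal Fx(t),x(t+h)-x(t)\rangle\ge4g_0h-48g_1s_0+4\sum_{m=1}^Mg_ms_m\ge0.$$

Thus every finite increasing sequence of parameters in $[0,1]$ gives a chain.

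*Step 4: counting.* The quantity

$$\|x^M(t+h)-x^M(t)\|^2=2\delta_M^2\int_0^1\big(1-\cos(h\xi_{M-1}e^{\ell_M\theta})\big)\,d\theta$$

does not depend on $t$. Put $h_*=2/(\xi_{M-1}e^{\ell_M/2})$. For $\theta\ge1/2$, the mean of the integrand over $h\in(0,h_*)$ is at least $1/2$. Hence the right side is at least $\delta_M^2/2>\varepsilon^2$ for some $h\in(0,h_*]$. The chain $x(jh)$, $0\le j\le\lfloor1/h\rfloor$, shows that

$$N_{\mathcal F}(\varepsilon)+1\ge\frac1{h_*}\ge\frac16\exp\Big(\frac12\sum_{m=1}^M\ell_m\Big).$$

The numbers $1/(\gamma_m\delta_m)$ at least double when $m$ increases by one. A second summation by parts gives

$$\sum_{m=1}^M\ell_m\ge\frac1{96}\sum_{m=1}^M\frac{\bar\omega(\delta_m)}{\gamma_m\delta_m}\ge\frac1{4608}\sum_{m=1}^M\kappa(2^{1-m})\ge\frac{\Lambda(64\varepsilon)}{4608}.$$

The last step uses the monotonicity of $\kappa$ and $2^{1-M}<64\varepsilon$. □

**Corollary 2.** *Let $(\gamma,\omega)$ be as in Theorem 3, and fix the parameters of Algorithm 1 with $\alpha_n=a(n+1)^{-p}$, $a>0$, $0<p<1$. Let $W(\varepsilon)$ be the supremum of $J_\varepsilon(u)$ over normalized problems in $\ell^2$ with $L=1$ and $\mathcal F\in\mathbb M(\gamma,\omega)$. Then, for $0<\varepsilon<1/64$,*

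$$10^{-4}\Lambda(64\varepsilon)-\log6\le\log(1+W(\varepsilon))\le C_p\Lambda(\varepsilon/32)+C.$$

*The lower bound holds for every convergent method, in the sense of Theorem 2. Moreover, $W$ is polynomially bounded in $1/\varepsilon$ if and only if $\inf\gamma>0$ and $\sup_t\omega(t)/t<\infty$.*

*Proof.* The inequalities follow from Theorems 1–3. Since $\kappa$ is nonincreasing, $\Lambda(\varepsilon)=O(\log(1/\varepsilon))$ holds exactly when $\kappa$ is bounded. Both factors $\omega(t)/t$ and $1/\gamma(t)$ of $\kappa$ are positive and nonincreasing, so this happens exactly when both are bounded. □

*Example 1.* Table 1 lists the orders given by Corollary 2. The moduli are specified up to constant factors for $t\le1$. In the third row, the case $\nu=0$ imposes no uniform continuity on $\mathcal F$.

**Table 1.** Worst-case growth as $\varepsilon\to0$.

| $\gamma(t)$ | $\omega(t)$ | Order of $\log W(\varepsilon)$ |
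|---|---|---|
| $1$ | $t$ | $\log(1/\varepsilon)$ |
| $1$ | $t(1+\log(1/t))$ | $\log^2(1/\varepsilon)$ |
| $1$ | $t^\nu$, $0\le\nu<1$ | $\varepsilon^{-(1-\nu)}$ |
| $t^b$, $b>0$ | $t^\nu$, $0\le\nu\le1$ | $\varepsilon^{-(1+b-\nu)}$ |

## 5 Conclusions

The method of [12] converges strongly on every class $\mathbb M(\gamma,\omega)$ under (C1) and (C2). For power parameters with $0<p<1$, the integral $\Lambda$ bounds the logarithm of its fluctuation count. When $\omega(t)\ge48\Gamma t$, no convergent black-box method improves this order in infinite dimension, and strong monotonicity together with Lipschitz continuity marks the exact boundary of polynomial behaviour.

The numerical constants in the exponents are not sharp. The fluctuation estimates also require nonincreasing parameters satisfying (C3), so for $\alpha_n=1/(n+1)$ we have proved only strong convergence.

## References

[1] J. Avigad and J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. arXiv:1203.4124.

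[2] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[3] R.I. Boţ, E. Chenchene, E.R. Csetnek and D.A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

[4] Y. Censor, A. Gibali and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.*, **148**:318–335, 2011.

[5] P. Dvurechensky, M. Marschner, S. Shtern and M. Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791.

[6] M. Feischl. Inf-sup stability implies quasi-orthogonality. arXiv:2008.12198.

[7] M. Feischl and D. Niederkofler. Quasi-orthogonality is a geometric property. arXiv:2611.25919.

[8] P. Firmino and L. Leuştean. Quantitative results on a generalized viscosity approximation method. arXiv:2512.09968.

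[9] T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, **31**:1–14, 2015.

[11] B.S. He. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.*, **35**:69–76, 1997.

[12] D.V. Hieu, L.D. Muu and P.K. Quy. Strong convergence of multi-parameter projection methods for variational inequality problems. *Math. Model. Anal.*, **27**(2):242–262, 2022.

[13] U. Kohlenbach. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. *Adv. Math.*, **226**:2764–2795, 2011.

[14] U. Kohlenbach and P. Pinto. Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981.

[15] D. Körnlein. Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517.

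[16] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody*, **12**:747–756, 1976.

[17] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, **34**:43–68, 1970.

[18] P.E. Maingé. A hybrid extragradient-viscosity method for monotone operators and fixed point problems. *SIAM J. Control Optim.*, **47**(3):1499–1515, 2008.

[19] H.L. Montgomery and R.C. Vaughan. Hilbert's inequality. *J. London Math. Soc. (2)*, **8**:73–82, 1974.

[20] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] J. von Neumann and I.J. Schoenberg. Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.*, **50**:226–251, 1941.

[22] S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511.
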